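# A square-root law for permutation tests in balanced group sequential designs under symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The stage-wise studentized permutation test of Xu, Mütze, Konietschke and Friede is intended for small group sequential trials, but for non-exchangeable arms its justification is asymptotic. This paper determines how much of that guarantee survives in finite samples. We consider independent observations whose treatment–control differences are symmetric about zero, as in the Behrens–Fisher problem, and a prespecified spending of the level $\alpha$. With 1:1 allocation, the permutation $p$-value at any look satisfies $\mathrm{pr}(p\le x)\le(6x)^{1/2}$, for all sample sizes and without moment conditions. If each arm is identically distributed and the spending is of Pocock or O'Brien–Fleming type, the worst-case Type I error rate over all balanced designs, with any number of looks, is $\alpha^{1/2}$ up to logarithmic factors. If the distributions may change between stages, the worst case over balanced $K$-stage designs is $\min\{1,(K\alpha)^{1/2}\}$ up to factors subpolynomial in $K/\alpha$. Both lower bounds use normal data. For every unequal allocation ratio, an example shows that the exponent $1/2$ fails.

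## 1 Introduction

A group sequential trial is analysed several times and may stop at any analysis. Its critical values usually come from a multivariate normal approximation and an $\alpha$-spending function (Lan and DeMets, 1983; Jennison and Turnbull, 1999). In preclinical research and in rare diseases a stage may contain only a handful of observations, and the approximation is then doubtful.

Permutation tests are the usual remedy, because they keep their level whenever the arms are exchangeable. Without exchangeability, the test based on the difference of means is asymptotically valid in balanced designs (Romano, 1990). Studentization extends this to unbalanced designs (Janssen, 1997; Chung and Romano, 2013), and Fogarty (2021) gave higher-order refinements.

Sequential permutation tests were discussed by Mehta et al. (1994) and Proschan et al. (2006, Section 8.2). Xu et al. (2024) permuted within stages, used Welch's statistic, and proved asymptotic validity for a fixed number of stages and finite variances. Their simulations, with as few as five observations per arm and stage, show good control of the Type I error rate in balanced designs. They also raise the concern that asymptotic approximations may deteriorate as looks are added. For certain classical boundaries, Mathis and Waudby-Smith (2026) obtained validity uniformly in the number of looks, again asymptotically.

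Much less is known in finite samples, even for one look. The closest work is by Hagemann (2019), who considered independent normal observations with arbitrary variances. He bounded the size for the most extreme permutation critical value, where it is of order $2^{-n}$ with $n$ observations per arm, and found adjustments at other levels by simulation. Sudijono et al. (2026) gave small anticonservative examples under a design-based weak null. We know of no earlier bound for the heteroscedastic two-sample permutation test that tends to zero with $\alpha$ uniformly over all sample sizes and all symmetric distributions.

In this paper, we prove such a bound for balanced designs and show that its exponent cannot be improved. The key step is an inequality valid for every balanced data set: the permutation $p$-value is at least half the mean square of the paired sign-flip $p$-values. We then determine the effect of repeated looks under symmetry and prespecified spending. For identically distributed arms and the standard spending functions, any number of looks costs at most a power of $\log(1/\alpha)$. When the variances may change between stages, $K$ looks cost essentially a factor $K^{1/2}$.

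Section 2 defines the test and the null hypothesis. Section 3 states the bounds, and Section 4 evaluates the lower bounds in small designs. Section 5 concludes. The proofs are collected in the supplementary material below.

## 2 Stage-wise permutation in group sequential designs

Stage $k=1,\ldots,K$ contributes $m_k$ treatment observations $X_i$ and $n_k$ control observations $Y_j$, where $m_1,n_1\ge2$ and $m_k/n_k=\gamma$ for every $k$. The design is *balanced* if $\gamma=1$. Write $\widetilde m_k$ and $\widetilde n_k$ for the cumulative sample sizes. The statistic at look $k$ is
$$
S_k=\frac{\widehat\mu_{1,k}-\widehat\mu_{2,k}}{(\widehat\sigma^2_{1,k}/\widetilde m_k+\widehat\sigma^2_{2,k}/\widetilde n_k)^{1/2}},
$$
formed from the sample means and variances of all data accrued so far. We set $0/0=0$ and $x/0=\pm\infty$ according to the sign of $x$.

Let $\tau=(\tau_1,\ldots,\tau_K)$ consist of independent uniform permutations, where $\tau_k$ acts on the observations of stage $k$. Probability over $\tau$, with the data fixed, is denoted by $\widetilde{\mathrm{pr}}$. A superscript $\tau$ marks a quantity computed from the permuted data.

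Throughout, $0<\alpha\le1/8$. The level is split into non-random amounts $\alpha_1,\ldots,\alpha_K\ge0$ with sum $\alpha$, and $A_k=\alpha_1+\cdots+\alpha_k$. A spending function $f$, evaluated at the planned information fractions, gives $A_k=f(\widetilde n_k/\widetilde n_K)$. Spending at the estimated information is discussed in Remark 1.

Because the permutation distribution is discrete, the spending equations of Xu et al. (2024) need not have a solution. We use their non-randomized version. Let $\mathcal C_0$ contain all $\tau$, and obtain $\mathcal C_k$ from $\mathcal C_{k-1}$ by removing every $\tau'$ with
$$
\widetilde{\mathrm{pr}}\,(\tau\in\mathcal C_{k-1},\ S_k^\tau\ge S_k^{\tau'})\le\alpha_k .
$$
The test rejects at look $k$ if the identity is removed at that look. Its decision function is denoted by $\varphi$. Membership of $\mathcal C_k$ depends on $\tau$ only through $\tau_1,\ldots,\tau_k$, and $\widetilde{\mathrm{pr}}(\mathcal C_{k-1}\setminus\mathcal C_k)\le\alpha_k$. Hence the $p$-value $p_k=\widetilde{\mathrm{pr}}(S_k^\tau\ge S_k)$ satisfies
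$$
p_k\le\alpha_k\ \Longrightarrow\ \varphi=1,\qquad\qquad \text{rejection at look }k\ \Longrightarrow\ p_k\le A_k. \tag{1}
$$

Equality of the means alone gives no useful finite-sample bound (Bahadur and Savage, 1956). We use the following null hypothesis.

**Condition S.** All observations are independent. For every treatment observation $X$ and control observation $Y$ from the same stage, $\mathrm{pr}(X-Y>t)\le\mathrm{pr}(X-Y<-t)$ for all real $t$.

The condition holds whenever $X-Y$ is symmetric about zero. It covers equal distributions, skewed or not, and any two symmetric distributions with a common centre. It also covers one-sided nulls in which $X$ is stochastically smaller than $Y$. By the *i.i.d. model* we mean that all $X_i$ have one distribution $F_1$ and all $Y_j$ have one distribution $F_2$, as in Xu et al. (2024).

## 3 The worst-case Type I error rate

We begin with balanced designs. Let $W_k$ be the treatment total minus the control total at look $k$, with $W_0=0$. Let $Q_k$ be the sum of squared deviations of all $2\widetilde n_k$ observations from their overall mean. Then
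$$
S_k^\tau=(1-1/\widetilde n_k)^{1/2}\,\frac{W_k^\tau}{\{Q_k-(W_k^\tau)^2/(2\widetilde n_k)\}^{1/2}} .
$$
Since $Q_k$ does not depend on $\tau$, the statistics $S_k^\tau$ and $W_k^\tau$ order the permutations in the same way and define the same test. For $0\le j<k\le K$, let
$$
p(j,k]=\widetilde{\mathrm{pr}}\,(W_k^\tau-W_j^\tau\ge W_k-W_j)
$$
be the $p$-value of stages $j+1,\ldots,k$. In particular, $p_k=p(0,k]$.

A *matching* $M$ pairs each treatment observation with a different control observation from the same stage. It yields differences $D_i=X_i-Y_{M(i)}$ and the sign-flip $p$-value
$$
q_M(j,k]=\mathrm{pr}_\omega\Big(\sum_i\omega_iD_i\ge\sum_iD_i\Big).
$$
Here the sums run over the pairs in stages $j+1,\ldots,k$, and the $\omega_i$ are independent uniform signs. We write $\operatorname{ave}_M$ for the average over all matchings.

**Theorem 1.** *In a balanced design, for every data set and all $0\le j<k\le K$,*
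$$
p(j,k]\ \ge\ \tfrac12\operatorname{ave}_M\,q_M(j,k]^2. \tag{2}
$$
*Under Condition S it follows that $\mathrm{pr}\{p(j,k]\le x\}\le(6x)^{1/2}$ for all $x>0$.*

With one look, the test run at nominal level $\alpha^2/6$ therefore has level $\alpha$. For equal group sizes this gives an explicit, though conservative, version of the adjustment that Hagemann (2019) computed numerically, and it does not require normality.

A union bound over the looks gives $E(\varphi)\le K(6\alpha)^{1/2}$. The next theorem removes the dependence on $K$ in the i.i.d. model, provided that
$$
A_k\le2\alpha\,\widetilde n_k/\widetilde n_K,\qquad k=1,\ldots,K. \tag{3}
$$
Both one-sided spending functions of Xu et al. (2024) satisfy (3). For the Pocock type, $f(t)=\alpha\log\{1+(e-1)t\}\le2\alpha t$. For the O'Brien–Fleming type, $f(t)=2-2\Phi(z/t^{1/2})$ with $z=\Phi^{-1}(1-\alpha/2)>2^{1/2}$. Since $e^{x^2/2}\{1-\Phi(x)\}$ decreases, $f(t)\le\alpha\exp(1-1/t)\le\alpha t$.

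**Theorem 2.** *Consider balanced designs in the i.i.d. model.*

*(i) There is an absolute constant $C$ such that, under Condition S and (3),*
$$
E(\varphi)\le C\alpha^{1/2}\log^3(1/\alpha)
$$
*for every $K$ and all stage sizes.*

*(ii) Fix $K$, a level $\alpha<2^{-K}$ and any $\alpha_1,\ldots,\alpha_K$ with sum $\alpha$. The supremum of $E(\varphi)$ over designs with equal stage sizes and normal $F_1,F_2$ with equal means is at least*
$$
8^{-K/2}(\alpha/K)^{1/2}\{\log_2(K/\alpha)\}^{-K/4}.
$$

For either standard spending function, the worst case is thus $\alpha^{1/2+o(1)}$ as $\alpha\to0$. This holds for each fixed $K$ and also when the supremum is taken over $K$. In particular, no constant multiple of $\alpha$ bounds the size, even for balanced normal data.

An attraction of permuting within stages is that it tolerates changes over time. If the two arms share a distribution within each stage, the level is kept however that distribution moves. The next theorem shows what happens when such changes are combined with unequal variances.

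Let $\Delta(K,\alpha)$ be the supremum of $E(\varphi)$ over balanced $K$-stage designs, over $\alpha_1,\ldots,\alpha_K$ with sum $\alpha$, and over all distributions satisfying Condition S.

**Theorem 3.** *For all integers $K,L\ge1$,*
$$
\Delta(K,\alpha)\le(12^LL)^{1/2}K^{1/(2L)}\big\{1+\tfrac12\log(K/\alpha)\big\}^{L-1}(K\alpha)^{1/2} \tag{4}
$$
*and*
$$
\Delta(K,\alpha)\ge1-\exp\big[-(K\alpha/8)^{1/2}\{\log_2(K/\alpha)\}^{-1/4}\big]. \tag{5}
$$
*The bound (5) already holds for equal stage sizes, $\alpha_k=\alpha/K$, and centred normal observations whose variances depend only on the arm and the stage.*

Taking $L$ large shows that $\Delta(K,\alpha)=\min\{1,(K\alpha)^{1/2}\}(K/\alpha)^{o(1)}$ as $K/\alpha\to\infty$. For example, let $K=\lceil\alpha^{-\kappa}\rceil$ and $\alpha\to0$. Then the worst case is $\alpha^{(1-\kappa)/2+o(1)}$ if $0\le\kappa<1$, and it tends to one if $\kappa>1$.

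Finally, the square-root law needs balance, although the statistic is studentized.

**Theorem 4.** *Fix $K$ and a rational $\gamma>1$, and put*
$$
\theta(\gamma)=\frac{\log2}{(1+\gamma)\log(1+\gamma)-\gamma\log\gamma}<\frac12 .
$$
*In the i.i.d. model, take the supremum of $E(\varphi)$ over designs with ratio $\gamma$ and equal stage sizes, and over $F_1,F_2$ that are symmetric about zero with finite variances. This supremum is at least $\alpha^{\theta(\gamma)+o(1)}$ as $\alpha\to0$, however $\alpha$ is split among the looks.*

For 2:1 allocation, $\theta(2)\approx0.363$, and $\theta(\gamma)\to0$ as $\gamma\to\infty$. Exchanging the arms and changing all signs gives the result for $\gamma<1$, with exponent $\theta(1/\gamma)$.

**Remark 1.** Xu et al. (2024) evaluate $f$ at $\widehat{\mathcal I}_k/\mathcal I_{\max}$, where $\widehat{\mathcal I}_k^{-1/2}$ is the denominator of $S_k$. The bound $E(\varphi)\le K(6\alpha)^{1/2}$ for balanced designs under Condition S applies to every rule that rejects only when some $p_k\le\alpha$. It therefore allows estimated information and the carrying over of unspent level. For Pocock type spending, with $\mathcal I_{\max}$ the true final information, a lower bound $\alpha^{1/2+o(1)}$ for fixed $K$ also persists; see the end of the proof of Theorem 2. Theorem 2(i) and (4) are proved only for non-random spending.

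## 4 Numerical examples

The lower bounds come from an explicit event, so they can be evaluated without simulation. Suppose that the control arm is much more variable than the treatment arm. With probability close to $2^{-n}$, all $n$ controls of a stage fall below all $n$ treatment observations. The permutation distribution gives this outcome probability only $\binom{2n}{n}^{-1}$.

Take $\alpha=0.025$ and five observations per arm and stage, the smallest balanced design simulated by Xu et al. (2024). At the planned information, Pocock type spending gives $\alpha_1=0.0155$, $0.0113$ and $0.0074$ for $K=2$, $3$ and $5$. Each exceeds $\binom{10}{5}^{-1}=1/252$. As the variance ratio of two normal arms grows, the rejection probability at the first look alone is therefore at least $1/32$ in the limit. This is more than the whole nominal level.

When the variances may change between stages, the proof of (5) gives the lower bound $1-(1-2^{-n})^K$ whenever $\binom{2n}{n}\ge K/\alpha$. Table 1 lists some values.

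**Table 1.** Lower bounds on the size for $\alpha=0.025$ and $\alpha_k=\alpha/K$, rounded down

| Observations per arm and stage, $n$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| Number of stages, $K$ | 1 | 6 | 23 | 85 | 321 |
| Size is at least | 0.062 | 0.173 | 0.303 | 0.486 | 0.715 |

These examples use extreme variance ratios. They limit what can be guaranteed, and they do not contradict good behaviour at moderate ratios.

## 5 Concluding remarks

In balanced designs with symmetric differences, the stage-wise permutation test has a finite-sample guarantee, and the guarantee is essentially the square root of the nominal level. Under prespecified standard spending, the number of looks leaves this rate unchanged for identically distributed arms. It contributes essentially a factor $K^{1/2}$ when the variances can change over time.

The loss comes from permuting whole stages. If a matching is fixed in advance and the recursion of Section 2 is applied to sign flips of the summed differences, Fisher's (1935) argument gives level $\alpha$ whenever those differences are independent and symmetric.

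Our results identify exponents and leave the constants and lower-order factors open. At $\alpha=0.025$ the one-look upper bound is about $0.39$, against a lower bound of $0.0625$, and the bounds for many looks are informative only at much smaller levels. For unbalanced designs we have proved only a lower bound.

# Supplementary Material

## 6 The proofs

We first record a fact about sign-flip $p$-values. Fix $M$ and assume Condition S. The $D_i$ are independent, and each is stochastically smaller than the equal mixture of the laws of $D_i$ and $-D_i$. Hence there is a coupling with independent symmetric variables $\eta_i\ge D_i$. In the i.i.d. model the $\eta_i$ are identically distributed.

Now $q_M(j,k]$ is the proportion of subsets $B$ of the pairs with $\sum_{i\in B}D_i\le0$. Replacing $D_i$ by $\eta_i$ can only decrease it, simultaneously for all $j<k$. Given the $|\eta_i|$, the signs of the non-zero $\eta_i$ are independent and uniform. Therefore
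$$
\mathrm{pr}\{q_M(j,k]\le u\}\le u,\qquad u\ge0. \tag{S1}
$$

Representing a permutation through random pairs and signs is a known way to bound permutation tails from above; see, for example, Kim et al. (2022). We need a bound from below, and we may only pair observations across the arms. The following lemma provides the required representation.

**Lemma 1.** *Let $\varepsilon$ consist of the first $n$ coordinates of a uniformly chosen vector in $\{-1,1\}^{2n}$ with sum zero. There are a random set $J\subseteq\{1,\ldots,n\}$ and a random vector $\xi$ with the following properties.*

*(a) $E(-1)^{|J\cap B|}\ge0$ for every $B\subseteq\{1,\ldots,n\}$.*

*(b) Given $J$, the vectors $\xi$ and $-\xi$ have the same law.*

*(c) Let $\omega$ be uniform on $\{-1,1\}^n$ and independent of $(J,\xi)$, and let $\omega'$ be $\omega$ with the signs in $J$ reversed. Then $(\omega+\omega')/2+\xi$ has the law of $\varepsilon$.*

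*Proof of Lemma 1.* Let $h(r)=\pi^{-1}\int_0^\pi\cos^rt\,dt$. This equals $2^{-r}\binom r{r/2}$ for even $r$ and zero for odd $r$. Set
$$
\mathrm{pr}(J=I)=2^n\binom{2n}n^{-1}h(|I|).
$$
Summing under the integral gives
$$
\sum_I(-1)^{|I\cap B|}\,\mathrm{pr}(J=I)=\frac{2^n}{\pi}\binom{2n}n^{-1}\int_0^\pi(1-\cos t)^{|B|}(1+\cos t)^{n-|B|}\,dt\ \ge0 .
$$
For $B=\emptyset$ the right side is $4^n\binom{2n}n^{-1}h(2n)=1$, because $1+\cos t=2\cos^2(t/2)$. So the law of $J$ is well defined and (a) holds.

Given $J$, let $\xi$ vanish outside $J$ and be a uniformly chosen sign vector with sum zero on $J$. Then (b) holds.

The vector in (c) equals $\omega$ outside $J$ and $\xi$ on $J$. Fix $v\in\{-1,1\}^n$ with $l$ positive entries. Only sets $I$ on which $v$ sums to zero contribute to the probability of $v$. Each of them contributes
$$
\mathrm{pr}(J=I)\,2^{-(n-|I|)}\binom{|I|}{|I|/2}^{-1}=\binom{2n}n^{-1}.
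$$
There are $\sum_a\binom la\binom{n-l}a=\binom nl$ such sets. The probability of $v$ is thus $\binom nl/\binom{2n}n$, which is $\mathrm{pr}(\varepsilon=v)$. $\square$

*Proof of Theorem 1.* Fix the data. A stage with $n$ observations per arm contributes $\sum_i\varepsilon_iX_i+\sum_l\varepsilon'_lY_l$ to $W^\tau$, where $(\varepsilon,\varepsilon')$ is a uniform sign vector with sum zero. Given $\varepsilon$, the vector $\varepsilon'$ is uniform among sign vectors with sum $-\sum_i\varepsilon_i$. It can be generated by drawing an independent uniform matching and setting $\varepsilon'_{M(i)}=-\varepsilon_i$.

Concatenate the vectors $\varepsilon$ of stages $j+1,\ldots,k$, and put $t=W_k-W_j$. Then $t=\sum_iD_i$ for every $M$, and
$$
p(j,k]=\operatorname{ave}_M\,\mathrm{pr}_\varepsilon(\varepsilon\cdot D\ge t). \tag{S2}
$$

Fix $M$. Apply Lemma 1 independently in each stage and concatenate the results. Properties (a)–(c) are preserved, since the expectation in (a) factorizes over stages. Given $(\omega,J)$, we have $\xi\cdot D\ge0$ with probability at least $1/2$. Hence
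$$
\mathrm{pr}_\varepsilon(\varepsilon\cdot D\ge t)\ge\tfrac12\,\mathrm{pr}(\omega\cdot D\ge t,\ \omega'\cdot D\ge t).
$$

Let $g(\omega)$ be the indicator of $\omega\cdot D\ge t$, with Fourier–Walsh expansion $g(\omega)=\sum_B\widehat g(B)\prod_{i\in B}\omega_i$. The usual calculation for noise operators (O'Donnell, 2014), together with (a), gives
$$
E\{g(\omega)g(\omega')\}=\sum_B\widehat g(B)^2E(-1)^{|J\cap B|}\ge\widehat g(\emptyset)^2=q_M(j,k]^2 .
$$
Inserting this into (S2) proves (2).

The remaining step is the quadratic-mean rule for combining $p$-values of Vovk and Wang (2020), whose short proof we include. Let $x<1/6$ and $s=(6x)^{1/2}$. By (S1),
$$
E(s^2-q_M^2)_+\le\int_0^s(s^2-u^2)\,du=4xs .
$$
If $p(j,k]\le x$, then (2) gives $\operatorname{ave}_M(s^2-q_M^2)_+\ge s^2-2x=4x$. By Markov's inequality this has probability at most $s$. For $x\ge1/6$ there is nothing to prove. $\square$

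Theorem 2(i) requires a maximal inequality that is free of moment conditions. Its proof uses a scale defined by truncated squares, in the spirit of the analysis of Rademacher sums by Montgomery-Smith (1990).

**Lemma 2.** *Let $\eta_1,\eta_2,\ldots$ be i.i.d. and symmetric. Put $V_i=\sum_{j\le i}\eta_j$ and $q_i=\mathrm{pr}_\omega(\sum_{j\le i}\omega_j\eta_j\ge V_i)$. For every real $N\ge1$ and $0<u\le1$,*
$$
\mathrm{pr}\Big(\min_{N/2<i\le N}q_i\le u\Big)\le1274\,u\log^3(e/u).
$$

*Proof of Lemma 2.* Put $\ell=\log(e/u)$ and $r=\lceil11\ell\rceil$. Then $r\le12\ell$ and $(29/32)^r\le u$.

First, we divide the indices into a small number of intervals. If at least $2r$ of $\eta_1,\ldots,\eta_i$ are non-zero, let $\lambda_i$ be the largest solution of
$$
\sum_{j\le i}\min(\eta_j^2/\lambda^2,1)=2r,
$$
and put $w_i=\min(\eta_i^2/\lambda_i^2,1)$. Otherwise put $\lambda_i=0$ and let $w_i$ be the indicator of $\eta_i\ne0$. The sequence $\lambda_i$ is non-decreasing. Since $\lambda_i$ is a symmetric function of $\eta_1,\ldots,\eta_i$, exchangeability gives $E(w_i)\le2r/i$. Thus $\sum_{N/2<i\le N}E(w_i)\le2r$.

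Split the integers in $(N/2,N]$, from left to right, into maximal intervals $[s,t]$ with
$$
\sum_{s<i\le t}w_i\le1/(2\ell).
$$
The weights after one starting point, up to and including the next, sum to more than $1/(2\ell)$. The expected number of intervals is therefore at most $1+4r\ell\le49\ell^2$. The intervals depend only on the $|\eta_j|$.

Second, we condition on all $|\eta_j|$ and treat one interval $[s,t]$. Put $\lambda=\lambda_t$. For $s<i\le t$ we have $w_i<1$, so $\eta_i^2=w_i\lambda_i^2$ and
$$
\sum_{s<i\le t}\eta_i^2\le\lambda^2/(2\ell). \tag{S3}
$$
If $\lambda=0$, then $q_i=q_s$ throughout the interval, and this is at most $u$ with probability at most $u$.

Suppose that $\lambda>0$. For independent uniform signs, the maximal form of Hoeffding's (1963) inequality bounds the probability that some partial sum of $\sum_i\omega_ia_i$ exceeds $x$ by $\exp\{-x^2/(2\sum_ia_i^2)\}$. With (S3) it shows that
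$$
\max_{s\le i\le t}V_i\le V_s+\lambda \tag{S4}
$$
except with probability at most $e^{-\ell}\le u$.

By (S3) and the definition of $\lambda_t$, we also have $\sum_{j\le s}\min(\eta_j^2/\lambda^2,1)>2r-1$. Collect these terms into successive groups, closing a group as soon as its sum reaches one. Each closed group has sum below two, so we obtain $r$ disjoint groups, each with $\sum\eta_j^2\ge\lambda^2$.

Let $Z_1,\ldots,Z_r$ be the sums of the $\eta_j$ over these groups. Conditionally, they are independent and symmetric, and $E(Z_a^4)\le3\{E(Z_a^2)\}^2$. The Paley–Zygmund inequality gives $\mathrm{pr}(Z_a^2\ge\lambda^2/4)\ge(3/4)^2/3$, so $\mathrm{pr}(Z_a\le-\lambda/2)\ge3/32$. Hence
$$
Z_a\le-\lambda/2\quad\text{for some }a \tag{S5}
$$
except with probability at most $(29/32)^r\le u$.

Let $G(x)$ be the conditional probability of $V_s\ge x$. By symmetry of the later terms, $q_i\ge G(V_i)/2$ for $i\ge s$. Suppose that (S4) and (S5) hold and that $q_i\le u$ for some $i\in[s,t]$. Then $V_s-2Z_a\ge V_i$ for some $a$, and so $G(V_s-2Z_a)\le2u$.

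For each fixed $a$, the variable $V_s-2Z_a$ is obtained by reversing the signs in one group, so it has the conditional law of $V_s$. The event $G(V_s-2Z_a)\le2u$ therefore has probability at most $2u$. Altogether, the interval contributes at most $(2r+2)u\le26\ell u$. Multiplying by the expected number of intervals completes the proof. $\square$

For the lower bounds, let $n(y)$ be the smallest $n$ with $\binom{2n}n\ge y$, where $y>2$. Then $j=n(y)-1\ge1$ and $\binom{2j}j<y$. The elementary inequalities $2^j\le\binom{2j}j$ and $4^j\le2j^{1/2}\binom{2j}j$ give
$$
2^{-n(y)}\ge(8y)^{-1/2}(\log_2y)^{-1/4}. \tag{S6}
$$
The examples rest on complete separation of the arms, the event studied for one look by Hagemann (2019).

*Proof of Theorem 2.* For the first part, group the looks into the blocks
$$
\mathcal B_b=\{k:2^{-b-1}<\widetilde n_k/\widetilde n_K\le2^{-b}\},\qquad b=0,1,\ldots
$$
For a non-empty block put $\underline q_M=\min_{k\in\mathcal B_b}q_M(0,k]$ and $u_b=(2^{3-b}\alpha)^{1/2}\le1$.

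Suppose that the test rejects at some $k\in\mathcal B_b$. By (1) and (3), $p_k\le2^{1-b}\alpha$. By (2), $\operatorname{ave}_M\underline q_M^2\le u_b^2/2$, so at least half of the matchings have $\underline q_M\le u_b$. Markov's inequality bounds the probability of this by $2\operatorname{ave}_M\mathrm{pr}(\underline q_M\le u_b)$.

For each fixed $M$, the coupling preceding (S1) lets us apply Lemma 2 with $N=2^{-b}\widetilde n_K$. Therefore
$$
E(\varphi)\le2548\sum_{b\ge0}u_b\log^3(e/u_b)\le C\alpha^{1/2}\log^3(1/\alpha).
$$

For the second part, choose $k$ with $\alpha_k\ge\alpha/K$. Put $y=(K/\alpha)^{1/k}>2$, and take $n=n(y)$ observations per arm and stage. Let $F_1=N(0,\delta^2)$ and $F_2=N(0,1)$.

As $\delta\to0$, the probability that all treatment observations of the first $k$ stages exceed all their controls tends to $2^{-kn}$. On this event, any permutation that changes the composition of the arms in these stages strictly decreases $W_k$. Hence $p_k=\binom{2n}n^{-k}\le\alpha_k$, and the test rejects by (1). Finally, (S6) gives
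$$
2^{-kn}\ge8^{-k/2}(\alpha/K)^{1/2}(\log_2y)^{-k/4}.
$$
This implies the stated bound, because $k\le K$ and $1<\log_2y\le\log_2(K/\alpha)$.

For the lower bound in Remark 1, use the same distributions with $k=1$ and $n=n(K/\alpha)$. As $\delta\to0$, the ratio $\widehat{\mathcal I}_1/\mathcal I_{\max}$ tends to $1/(K\widehat\sigma_{2,1}^2)$. Given that all first-stage controls are negative, $\widehat\sigma_{2,1}^2$ has mean $1-2/\pi$, so it is below one with probability at least $2/\pi$. In that case the Pocock type function spends at least $f(1/K)\ge\alpha/K$ for small $\delta$. The size is thus at least $(2/\pi)2^{-n}$, and (S6) applies. $\square$

*Proof of Theorem 3.* We first prove (4). Define
$$
g_k=\widetilde{\mathrm{pr}}\,(\tau\in\mathcal C_k,\ W_k^\tau\ge W_k),\qquad g_0=1 .
$$
If the identity is removed at look $k$, then so is every $\tau\in\mathcal C_{k-1}$ with $W_k^\tau\ge W_k$. Thus rejection at look $k$ implies $g_k=0$.

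For $j<k$, the event defining $g_j$ involves only $\tau_1,\ldots,\tau_j$, while the event defining $p(j,k]$ involves only $\tau_{j+1},\ldots,\tau_k$. On their intersection $W_k^\tau\ge W_k$. Since $\widetilde{\mathrm{pr}}(\mathcal C_j\setminus\mathcal C_k)\le A_k-A_j$, we obtain
$$
g_k\ge g_j\,p(j,k]-(A_k-A_j). \tag{S7}
$$

We apply (S7) along a digit decomposition of the looks, as in the Rademacher–Menshov inequality. Let $R=\lfloor K^{1/L}\rfloor+1$. Every $k\le K$ has at most $L$ digits in base $R$. Let $\nu(k)\le L$ count its non-zero digits, and obtain $k^-$ from $k$ by setting the lowest non-zero digit to zero. Define
$$
a_k=A_k-A_{k^-},\qquad \Pi_0=1,\qquad \Pi_k=\Pi_{k^-}\,p(k^-,k].
$$

Suppose that $\Pi_k>2^La_k$ for all $k\ge1$. Induction on $\nu(k)$ and (S7) then give
$$
g_k\ge2^{1-\nu(k)}\Pi_k-2^{-L}\Pi_k\ge2^{-\nu(k)}\Pi_k>0,
$$
so the test does not reject. Consequently,
$$
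E(\varphi)\le\sum_{k=1}^K\mathrm{pr}(\Pi_k\le2^La_k). \tag{S8}
$$

The at most $L$ factors of $\Pi_k$ use disjoint sets of stages, so they are independent. By Theorem 1, each is stochastically larger than $U^2/6$, where $U$ is uniform on $(0,1)$. Let $\psi$ be the distribution function of a product of $L$ independent uniform variables. Then
$$
\mathrm{pr}(\Pi_k\le2^La_k)\le\psi\{(12^La_k)^{1/2}\}.
$$
For $0<y\le1$ we have $\psi(y)=y\sum_{i<L}\log^i(1/y)/i!$. The function $\psi$ is non-decreasing and concave on $[0,\infty)$, and $\psi(y)\le y\{1+\log_+(1/y)\}^{L-1}$ for all $y>0$.

For each position of the lowest non-zero digit, a given stage belongs to at most $R-1$ of the intervals $(k^-,k]$. Hence $\sum_ka_k\le L(R-1)\alpha\le LK^{1/L}\alpha$. Jensen's inequality, applied to (S8), gives
$$
E(\varphi)\le K\psi(y),\qquad y=(12^LLK^{1/L}\alpha/K)^{1/2}.
$$
Since $y\ge(\alpha/K)^{1/2}$, this proves (4).

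Next we prove (5). Take $\alpha_k=\alpha/K$ and $n$ observations per arm and stage, where $\binom{2n}n\ge K/\alpha$. In stage $k$, let the treatment observations be $\delta^{1-k}\zeta_{ki}$ and the controls be $\delta^{-k}\zeta'_{ki}$, where all $\zeta_{ki}$ and $\zeta'_{ki}$ are independent standard normal variables. The events $E_k=\{\max_i\zeta'_{ki}<0\}$ are independent, and each has probability $2^{-n}$.

As $\delta\to0$, the quantity $\delta^kW_k^\tau$ converges to the same statistic for a limiting data set. In that data set the stage-$k$ controls equal $\zeta'_{ki}$, and all other observations up to look $k$ are zero. On $E_k$, the limit is strictly below its value at the identity unless $\tau_k$ preserves the two arms.

There are finitely many permutations. On $E_k$ we therefore have $p_k\le\binom{2n}n^{-1}\le\alpha_k$ for all sufficiently small $\delta$. By (1) and Fatou's lemma,
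$$
\liminf_{\delta\to0}E(\varphi)\ge1-(1-2^{-n})^K\ge1-\exp(-K2^{-n}).
$$
Taking $n=n(K/\alpha)$ and using (S6) proves (5). $\square$

*Proof of Theorem 4.* Choose $k$ with $\alpha_k\ge\alpha/K$. Let $n\ge2$ be the smallest integer such that $\gamma n$ is an integer and $\binom{(1+\gamma)n}n^k\ge K/\alpha$. Use $\gamma n$ treatment observations and $n$ controls in each stage. Take $X_i=\delta\zeta_i$ and $Y_j=\rho_j+\delta\zeta'_j$, with standard normal $\zeta_i,\zeta'_j$ and uniform signs $\rho_j$, all independent.

With probability $2^{-kn}$, every $\rho_j$ in the first $k$ stages equals $-1$. On this event $S_k\to+\infty$ as $\delta\to0$. Consider a permutation that changes the composition of the arms in these stages. Because $\gamma>1$, the permuted treatment arm contains observations tending to $0$ and observations tending to $-1$. Its sample variance has a positive limit, so $S_k^\tau$ stays bounded.

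Thus $p_k=\binom{(1+\gamma)n}n^{-k}\le\alpha_k$ for all small $\delta$. By (1) and Fatou's lemma, the supremum of $E(\varphi)$ is at least $2^{-kn}$.

As $\alpha\to0$ we have $n\to\infty$, and the admissible values of $n$ have bounded gaps. Stirling's formula gives
$$
kn\{(1+\gamma)\log(1+\gamma)-\gamma\log\gamma\}=\{1+o(1)\}\log(1/\alpha).
$$
Hence $2^{-kn}=\alpha^{\theta(\gamma)+o(1)}$. The expression in braces on the left is strictly increasing in $\gamma$ and equals $2\log2$ at $\gamma=1$, so $\theta(\gamma)<1/2$. $\square$
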